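\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sF}{\mathscr F}
\newcommand{\sG}{\mathscr G}
\newcommand{\sH}{\mathscr H}
\newcommand{\sK}{\mathscr K}
\newcommand{\sU}{\mathscr U}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\oW}{\overline W}

\begin{document}
\title{\bf A Short Proof of the $\varepsilon$-Nash Property for an Indefinite Linear-Quadratic Partially Observed Mean-Field Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}\quad Chen, Nie and Wu studied a linear-quadratic mean-field game with partial observation, common noise and indefinite weights. Their main theorem gives an $\varepsilon$-Nash equilibrium with $\varepsilon=O(1/\sqrt N)$, provided that a relaxed compensator exists and the mean-field Riccati equation is solvable. We give a short proof of this Nash inequality, and of the feedback formula, under the same assumptions (with a misplaced transpose corrected). The proof consists of a completion of squares, a Gaussian symmetry argument and the expansion of a quadratic function. It needs neither forward-backward theory nor an a priori bound on deviations. For large $N$ it yields $\varepsilon=O(1/N)$ against all centralized deviations, and an example attains this order. We also show that two admissibility assertions accompanying the original theorem can fail. The Nash inequality does not depend on them.

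\vspace{2mm}\noindent\textbf{Keywords.}\quad Mean-field game, Partial observation, Indefinite weights, Completion of squares, $\varepsilon$-Nash equilibrium.

\vspace{2mm}\noindent\textbf{AMS subject classification.} 91A16, 49N10, 93E11

\section{Introduction}

Fix $T>0$. A complete probability space carries independent standard Brownian motions: a scalar one $W^0$, and $d$-dimensional ones $W^i,\oW^i$, $1\le i\le N$. We write $\sF$ for the filtration of all of them and $\sF^0$ for that of $W^0$. For any family $(f^i)$, we put $f^{(N)}=\frac1N\sum_{i=1}^Nf^i$.

\subsection{Motivation}

Chen, Nie and Wu \cite{CNW} introduced the following game in order to treat mean-variance investment with unobserved liabilities. Agent $i$ has a control $u^i\in\mathbb R^m$, a state $x^i\in\mathbb R^n$ and a private observation $y^i\in\mathbb R^n$. All agents see a scalar signal $\theta$. With the time variable omitted,
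\begin{align}
\dd x^i&=(Ax^i+Bu^i+\bar Ax^{(N)}+\bar Bu^{(N)}+b)\dd t+\sigma\dd W^i+\bar\sigma\dd\oW^i\notag\\
&\quad+(Dx^i+Fu^i+\bar Dx^{(N)}+\bar Fu^{(N)}+\bar b)\dd W^0,&x_0^i&=x,\label{state}\\
\dd y^i&=(Gx^i+Hu^i+\bar Gx^{(N)}+\bar Hu^{(N)}+\tilde b)\dd t+\tilde\sigma\dd\oW^i,&y_0^i&=0,\label{obs}\\
\dd\theta&=(I\theta+\check b)\dd t+\check\sigma\dd W^0,&\theta_0&=0.\notag
\end{align}
Given the controls $u^{-i}$ of the others, agent $i$ minimizes
\begin{equation}\label{cost}
\begin{aligned}
\cJ_i(u^i,u^{-i})=\frac12\E\Big[\int_0^T\Big\{&\langle Q(x^i-\alpha_1x^{(N)})+2q,x^i-\alpha_1x^{(N)}\rangle\\
&+\langle R(u^i-\beta_1u^{(N)})+2r,u^i-\beta_1u^{(N)}\rangle\\
&+2\langle S(u^i-\beta_2u^{(N)}),x^i-\alpha_2x^{(N)}\rangle\Big\}\dd t\\
&+\langle L_T(x_T^i-\alpha_3x_T^{(N)})+2l_T,x_T^i-\alpha_3x_T^{(N)}\rangle\Big].
\end{aligned}
\end{equation}
The weights $Q$, $R$ and $L_T$ may have any sign.

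Theorem 4.12 of \cite{CNW} gives a feedback formula for the optimal strategies of the limiting problem. The main result, Theorem 5.11, states that these strategies form an $O(1/\sqrt N)$-Nash equilibrium, even when the deviating agent uses the observations of everyone. (Numbering and comments refer to the arXiv version of August 2025.) Our purpose is to reach these conclusions by a direct computation.

\subsection{Literature review and contributions}

Mean-field games go back to Huang, Caines and Malham\'e \cite{HCM} and to Lasry and Lions \cite{LL}. The customary proof of the $\varepsilon$-Nash property first bounds every profitable deviation. It then compares the finite and limiting costs, once at the candidate and once at the deviation; see \cite{CD}. The rate $O(1/N)$ was obtained for fully observed linear-quadratic (LQ) games by Huang and Yang \cite{HY}, and recently by Liu \cite{Liu} for heterogeneous agents. Both analyze the Riccati equation of a best-response problem whose dimension grows with $N$.

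Partially observed LQ games with definite weights are treated in \cite{BFH,CDW,LLW}. For the indefinite game above, the only proof we know is that of \cite{CNW}. It applies the maximum principle, transforms the resulting forward-backward system into a monotone one, and invokes a solvability theorem from \cite{CDW}. Seven further lemmas carry out the customary comparison. The bound on deviations requires an additional equivalent cost for the $N$-agent game.

Several of our ingredients are known. Completing the square and discarding the filtering error by orthogonality is the classical route to the separation principle \cite{Wonham}; see Georgiou and Lindquist \cite{GL} and Sun and Xiong \cite{SX}. The density argument in Lemma \ref{dense} follows \cite{Bensoussan,WWX,CNW}. The use of a matrix inequality to solve an indefinite Riccati equation comes from \cite{RMZ,Yu}. Arabneydi and Mahajan \cite{AM} and Arabneydi and Aghdam \cite{AA} separate the average from the deviations about it in Gaussian team problems, and Lemma \ref{info} is in that spirit. The Riccati equations and the candidate strategies are those of \cite{CNW}.

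This paper contributes the following, under the assumptions of \cite{CNW} recalled in Section \ref{sec:problem}.

(1) Centered at the mean field, the limiting cost is a constant plus one square. This identity gives optimality, uniqueness, the feedback formula and uniform convexity together. It replaces the maximum principle, both Hamiltonian systems and both equivalent costs.

(2) We compare increments of the costs rather than their values. A deviation $h$ raises the cost by at least $(\lambda-C/N)\|h\|^2-C\|h\|/\sqrt N$, where $\lambda>0$. For large $N$ this is bounded below by a constant times $-1/N$, whatever the size of $h$. So no bound on deviations is needed, and the rate improves.

(3) We show that pooling all observations changes an agent's filter by only $O(1/\sqrt N)$. Some such step is necessary. The final argument of \cite{CNW} applies optimality among decentralized controls to a centralized control, and that inequality can fail.

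Two membership assertions in \cite{CNW} do not hold in the stated generality. The candidate strategy need not be adapted to the observations of the finite game. With degenerate observation noise, it need not be adapted to its own limiting observation either. Section \ref{sec:app} gives counterexamples, and Appendix \ref{app} proves the second assertion for non-degenerate noise. The Nash inequality needs no such restriction. We prove it on a space that contains the candidate and all deviations allowed in \cite{CNW}.

\subsection{Notations and terminology}

For processes we write $(f,g)=\E\int_0^T\langle f,g\rangle\dd t$, $\|f\|^2=(f,f)$ and $\|f\|_*^2=\E\sup_t|f_t|^2$. Every filtration $\sK$ below is completed and satisfies $\sF^0\subseteq\sK\subseteq\sF$. The space $L^2_\sK$ consists of the $\sK$-progressive processes with $\|f\|<\infty$. Conditional expectations of processes are taken in progressive versions. We write $M\gg0$ for uniform positive definiteness. Solutions of ordinary differential equations are absolutely continuous. Constants $C$ do not depend on $N$, $i$ or the deviation.

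We use the standard estimate for linear equations. Let $a,a'$ be bounded and deterministic, and let $\mu$ be a continuous square-integrable martingale starting at $0$. Then
\begin{equation}\label{sde}
\dd z=(az+f)\dd t+(a'z+f')\dd W^0+\dd\mu,\quad z_0=0
\quad\Longrightarrow\quad\|z\|_*\le C(\|f\|+\|f'\|+\|\mu\|_*),
\end{equation}
and $z$ is $\sK$-adapted whenever $f,f',\mu$ are.

Section \ref{sec:problem} lists the assumptions. Section \ref{sec:limit} solves the limiting problem, and Section \ref{sec:nash} proves the Nash inequality. Section \ref{sec:app} applies the formulas to a scalar game.

\section{Problem Formulation}\label{sec:problem}

All data are deterministic and have compatible dimensions.

\textbf{(H1)} The functions $\sigma,\bar\sigma,\tilde\sigma$ are square integrable. The other coefficients of the state and observation equations are bounded, and $\check\sigma$ is non-degenerate.

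\textbf{(H2)} The functions $Q,R,S,q,r$ are bounded, $Q,R,L_T$ are symmetric, and the $\alpha_k,\beta_k$ are real constants.

Since $\dd W^0=\check\sigma^{-1}(\dd\theta-(I\theta+\check b)\dd t)$, the signal $\theta$ generates $\sF^0$. Let $y^{j,0}$ be the observations obtained when $b,\bar b,\tilde b$ and all controls are set to zero. Let $\sF^{y^0}$ be generated by $(W^0,y^{1,0},\dots,y^{N,0})$, and $\sF^y$ by $(W^0,y^1,\dots,y^N)$. The centralized class $\sU_c^i$ consists of the controls with $\|u^i\|_*<\infty$ that are adapted to both filtrations. As in \cite{CNW}, the other agents keep their control processes when one agent deviates.

For an absolutely continuous symmetric matrix function $M$, put
\begin{gather*}
R_M=R+F^\top MF,\qquad K_M=R_M^{-1}(B^\top M+F^\top MD+S^\top),\\
\Delta_M=\dot M+MA+A^\top M+D^\top MD+Q-K_M^\top R_MK_M.
\end{gather*}

\textbf{Condition (RC)} There is a $P$ with $R_P\gg0$, $\Delta_P\ge0$ and $P_T\le L_T$. Such a $P$ is called a relaxed compensator.

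\textbf{(H3)} The mean-field Riccati equation
\begin{equation}\label{Sigma}
\begin{aligned}
&\dot\Sigma+\Sigma(A+\bar A)+A^\top\Sigma+D^\top\Sigma(D+\bar D)+(1-\alpha_1)Q=\widetilde\Sigma\widetilde\cR^{-1}\bar\Sigma^\top,\\
&\Sigma_T=(1-\alpha_3)L_T,\qquad\widetilde\cR+\widetilde\cR^\top\gg0,
\end{aligned}
\end{equation}
has a solution $\Sigma:[0,T]\to\mathbb R^{n\times n}$, where
\begin{align*}
\widetilde\cR&=(1-\beta_1)R+F^\top\Sigma(F+\bar F),\\
\widetilde\Sigma&=\Sigma(B+\bar B)+D^\top\Sigma(F+\bar F)+(1-\beta_2)S,\\
\bar\Sigma^\top&=B^\top\Sigma+F^\top\Sigma(D+\bar D)+(1-\alpha_2)S^\top.
\end{align*}

Then $\widetilde\cR^{-1}$ is bounded, and we define $\rho$ by the linear equation
\begin{equation}\label{rho}
\dot\rho+A^\top\rho+\Sigma b+D^\top\Sigma\bar b+q=\widetilde\Sigma\widetilde\cR^{-1}\tilde\rho,\qquad\rho_T=l_T,\qquad\tilde\rho:=B^\top\rho+F^\top\Sigma\bar b+r.
\end{equation}
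The four assumptions are in force from now on.

\begin{remark}
The formula for $\bar\Sigma$ printed in \cite{CNW} amounts to writing $\Sigma^\top$ for $\Sigma$ in our $\bar\Sigma^\top$. The two agree for symmetric $\Sigma$, which is what the ansatz in that paper assumes. For non-symmetric $\Sigma$, the substitution made there produces the formula above.
\end{remark}

\section{The Limiting Control Problem}\label{sec:limit}

Take any $u^0\in L^2_{\sF^0}$, and let $x^0$ solve the averaged equation
\begin{equation}\label{x0}
\dd x^0=[(A+\bar A)x^0+(B+\bar B)u^0+b]\dd t+[(D+\bar D)x^0+(F+\bar F)u^0+\bar b]\dd W^0,\quad x^0_0=x.
\end{equation}
Replacing $(x^{(N)},u^{(N)})$ by $(x^0,u^0)$ in \eqref{state}--\eqref{cost} defines the limiting state $X^i$, observation $Y^i$ and cost $J_i(u^i)$. For $v\in L^2_\sF$, let $\cS v$ be the solution, starting at $0$, of
\begin{equation}\label{S}
\dd z=(Az+Bv)\dd t+(Dz+Fv)\dd W^0.
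\end{equation}
Define also
\[
\dd\xi^i=A\xi^i\dd t+D\xi^i\dd W^0+\sigma\dd W^i+\bar\sigma\dd\oW^i,\qquad
\dd\eta^i=G\xi^i\dd t+\tilde\sigma\dd\oW^i,\qquad\xi_0^i=\eta_0^i=0.
\]
By linearity, the control $u^i=u^0+v$ gives
\begin{equation}\label{split}
Z:=X^i-x^0=\xi^i+\cS v,\qquad
Y^i=\eta^i+\int_0^\cdot(G\cS v+Hv)\dd t+(\text{an $\sF^0$-adapted process}).
\end{equation}

For any bounded deterministic $k$, \emph{the operator $\Id+k\cS$ is a bijection of each $L^2_\sK$ and has a bounded inverse}. Indeed, $v+k\cS v=w$ holds exactly when $v=w-kz$, where $z$ solves \eqref{S} with this $v$ substituted and $z_0=0$. Estimate \eqref{sde} applies to that equation.

Let $\sG^i$ be generated by $(W^0,\eta^i)$, and $\sF^{Y^i}$ by $(W^0,Y^i)$. The uncontrolled observation $Y^{i,0}$ of \cite{CNW} differs from $\eta^i$ by an $\sF^0$-adapted process, so $\sG^i$ is the filtration called $\sF^{Y^{i,0}}$ there. The decentralized class $\sU_d^i$ consists of the controls with $\|u^i\|_*<\infty$ that are adapted to both $\sG^i$ and $\sF^{Y^i}$.

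\textbf{Problem (MFD).} Minimize $J_i$ over $\sU_d^i$.

\begin{lemma}\label{dense}
If $u^i\in\sU_d^i$, then $\sF^{Y^i}=\sG^i$. Moreover, $\sU_d^i$ is dense in $L^2_{\sG^i}$.
\end{lemma}
\begin{proof}
By \eqref{split}, $Y^i-\eta^i$ is $\sK$-adapted on $[0,t]$ whenever $u^i$ is. Hence the two filtrations agree on $[0,t]$ if $u^i$ is adapted to both there.

For bounded $u\in L^2_{\sG^i}$, consider the control $u_{t-\tau}\mathbf 1_{t>\tau}$. If its two filtrations agree up to time $j\tau$, then it is adapted to both up to time $(j+1)\tau$. By induction it lies in $\sU_d^i$. It converges to $u$ as $\tau\downarrow0$, and bounded processes are dense.
\end{proof}

Since $J_i$ is continuous, we may minimize over the Hilbert space $L^2_{\sG^i}$. We call $(x^0,u^0)$ \emph{consistent} if there is a minimizer with $\E[(X_t^i,u_t^i)|\sF_t^0]=(x_t^0,u_t^0)$. Imposing \eqref{x0} loses nothing, because it follows from this relation by conditioning the equation of $X^i$.

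\subsection{Completion of squares}

Let
\[
\cQ_s(z,v)=\E\Big[\int_s^T\big\{\langle Qz,z\rangle+2\langle Sv,z\rangle+\langle Rv,v\rangle\big\}\dd t+\langle L_Tz_T,z_T\rangle\Big].
\]
Suppose that $R_M\gg0$ and that $z$ solves \eqref{S} on $[s,T]$ with $z_s=a\in\mathbb R^n$. It\^o's formula for $\langle Mz,z\rangle$ gives
\begin{equation}\label{ito}
\begin{aligned}
\cQ_s(z,v)={}&\langle M_sa,a\rangle+\E\langle(L_T-M_T)z_T,z_T\rangle\\
&+\E\int_s^T\big\{\langle\Delta_Mz,z\rangle+\langle R_M(v+K_Mz),v+K_Mz\rangle\big\}\dd t.
\end{aligned}
\end{equation}

\begin{lemma}\label{riccati}
The Riccati equation $\Delta_\Pi=0$, $\Pi_T=L_T$, $R_\Pi\gg0$ has a unique solution on $[0,T]$.
\end{lemma}
\begin{proof}
For small $\epsilon>0$, the matrix $R_M$ is uniformly positive on the open region $\{(t,M):M>P_t-\epsilon\,\Id\}$, which contains $(T,L_T)$. The equation is locally Lipschitz in $M$ there, so it has a maximal backward solution $\Pi$ in this region.

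Let $s$ lie in its interval of existence. With $M=\Pi$, identity \eqref{ito} shows that $\langle\Pi_sa,a\rangle=\min_v\cQ_s(z,v)$, the minimum being attained at $v=-K_\Pi z$. With $M=P$, it shows that this minimum is at least $\langle P_sa,a\rangle$. The choice $v=0$ bounds it above by $C|a|^2$. Thus $P\le\Pi\le C\,\Id$. The solution stays in a compact part of the region, so it exists on $[0,T]$. Uniqueness follows from Gronwall's inequality.
\end{proof}

Write
\[
\cR=R_\Pi,\qquad K=K_\Pi,\qquad\cT=\Id+K\cS,\qquad\widetilde K=(\widetilde\Sigma\widetilde\cR^{-1})^\top.
\]

\begin{lemma}\label{square}
Let $g=\widetilde\cR u^0+\bar\Sigma^\top x^0+\tilde\rho$. There is a constant $c$ such that, for all $v\in L^2_\sF$ and $Z=\xi^i+\cS v$,
\begin{equation}\label{sq}
J_i(u^0+v)=c+(g,v+\widetilde KZ)+\tfrac12\big(\cR(v+KZ),v+KZ\big).
\end{equation}
\end{lemma}
\begin{proof}
Put $p=\Sigma x^0+\rho$. Expanding the cost in $(Z,v)$ gives
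\[
J_i(u^0+v)=\text{const}+\tfrac12\cQ_0(Z,v)+(f,Z)+(f',v)+\E\langle p_T,Z_T\rangle,
\]
where
\[
f=(1-\alpha_1)Qx^0+(1-\beta_2)Su^0+q,\qquad f'=(1-\beta_1)Ru^0+(1-\alpha_2)S^\top x^0+r.
\]
Identity \eqref{ito} with $M=\Pi$ holds for $Z$ after adding the constant $\int_0^T\operatorname{tr}\big(\Pi(\sigma\sigma^\top+\bar\sigma\bar\sigma^\top)\big)\dd t$. This yields the last term of \eqref{sq}.

For the linear terms, write $\dd p=p^1\dd t+p^2\dd W^0$, so that
\[
p^1=\dot\Sigma x^0+\dot\rho+\Sigma[(A+\bar A)x^0+(B+\bar B)u^0+b],\qquad
p^2=\Sigma[(D+\bar D)x^0+(F+\bar F)u^0+\bar b].
\]
By It\^o's formula for $\langle p,Z\rangle$, these terms add up to
\[
(f+p^1+A^\top p+D^\top p^2,\,Z)+(f'+B^\top p+F^\top p^2,\,v).
\]
The coefficient of $v$ is $g$ by definition. By \eqref{Sigma} and \eqref{rho}, the coefficient of $Z$ is $\widetilde\Sigma\widetilde\cR^{-1}(\bar\Sigma^\top x^0+\tilde\rho)+\widetilde\Sigma u^0=\widetilde K^\top g$.
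\end{proof}

\subsection{Consistency condition and feedback representation}

Define the filter, its error and the centered candidate by
\[
\hat\xi_t^i=\E[\xi_t^i|\sG_t^i],\qquad e^i=\xi^i-\hat\xi^i,\qquad\bar v^i=-\cT^{-1}K\hat\xi^i\in L^2_{\sG^i}.
\]

\begin{theorem}\label{feedback}
Assume (H1)--(H3) and Condition (RC).

(i) There is exactly one consistent pair. It is the solution of \eqref{x0} with
\begin{equation}\label{u0}
u^0=-\widetilde\cR^{-1}(\bar\Sigma^\top x^0+\tilde\rho).
\end{equation}

(ii) For this pair, $\bar u^i=u^0+\bar v^i$ is the unique minimizer of $J_i$ on $L^2_{\sG^i}$. If $\bar X^i$ denotes its state, then
\begin{equation}\label{fb}
\bar u_t^i=-K_t\big(\E[\bar X_t^i|\sG_t^i]-x_t^0\big)-\widetilde\cR_t^{-1}(\bar\Sigma_t^\top x_t^0+\tilde\rho_t).
\end{equation}

(iii) A control in $\sU_d^i$ solves Problem (MFD) if and only if it equals $\bar u^i$. In that case its observation $\bar Y^i$ satisfies $\sF^{\bar Y^i}=\sG^i$.
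\end{theorem}
\begin{proof}
Inserting \eqref{u0} into \eqref{x0} gives a linear equation with a unique solution, and for this pair $g=0$. If $v=\bar v^i+h$, then $v+KZ=\cT v+K\xi^i=\cT h+Ke^i$. Hence \eqref{sq} becomes
\begin{equation}\label{key}
J_i(\bar u^i+h)-J_i(\bar u^i)=\tfrac12(\cR\cT h,\cT h)+(\cR\cT h,Ke^i),\qquad h\in L^2_\sF.
\end{equation}
The first term is at least $\lambda\|h\|^2$ for some $\lambda>0$ independent of $N$, because $\cR\gg0$ and $\cT^{-1}$ is bounded. The second vanishes for $h\in L^2_{\sG^i}$. So $\bar u^i$ is the unique minimizer. The equality $\bar v^i=-K(\hat\xi^i+\cS\bar v^i)$ is \eqref{fb}. This proves (ii), and Lemma \ref{dense} gives (iii).

Conditioning the defining equations on $\sF^0$ shows that this operation annihilates $\xi^i$ and commutes with $\cS$, hence with $\cT^{-1}$. It therefore annihilates $\hat\xi^i$, $\bar v^i$ and $\bar X^i-x^0$. Thus the pair is consistent.

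Conversely, take a consistent pair with minimizer $u^0+v$. Differentiate \eqref{sq} in a direction $h\in L^2_{\sF^0}$. The square contributes nothing, since $v$ and $Z$ have conditional mean zero. Therefore $(g,(\Id+\widetilde K\cS)h)=0$. As $\Id+\widetilde K\cS$ maps onto $L^2_{\sF^0}$, we get $g=0$, which is \eqref{u0}.
\end{proof}

\begin{remark}
Theorem 5.11 of \cite{CNW} specifies the strategies by the stationarity condition (18) of that paper. This condition says that the derivative of $J_i$ vanishes on $L^2_{\sG^i}$. By \eqref{key}, $\bar u^i$ is the only such point of $L^2_{\sG^i}$, so the strategies there are the ones studied here.
\end{remark}

\section{$\varepsilon$-Nash Equilibrium}\label{sec:nash}

From now on $(x^0,u^0)$ is the consistent pair. Let $\sH$ be the filtration generated by
\[
W^0,\quad W^{(N)},\quad\oW^{(N)},\quad\eta^1,\dots,\eta^N.
\]
It contains every $\sG^i$. It also contains $\sF^{y^0}$. Indeed, the average of the $y^{j,0}$ is driven by the first three processes, and $y^{j,0}$ differs from that average by $\eta^j-\eta^{(N)}$. Hence
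\[
\bar u^i\in L^2_\sH\qquad\text{and}\qquad\sU_c^i\cup\sU_d^i\subseteq L^2_\sH.
\]
The next lemma measures what this larger filtration reveals.

\begin{lemma}\label{info}
$\E[e_t^i|\sH_t]=e_t^{(N)}$ and $\|e^{(N)}\|\le C/\sqrt N$.
\end{lemma}
\begin{proof}
Let $\dd\Phi=A\Phi\dd t+D\Phi\dd W^0$ with $\Phi_0=\Id$. Variation of constants gives
\begin{equation}\label{voc}
\xi^j=\Phi\int_0^\cdot\Phi^{-1}(\sigma\dd W^j+\bar\sigma\dd\oW^j).
\end{equation}
Fix $t$ and argue conditionally on $\sF_t^0$. Then $\Phi$ is deterministic on $[0,t]$. The processes $(W^j,\oW^j,\xi^j,\eta^j)$ on $[0,t]$, $1\le j\le N$, are therefore independent copies of one centered Gaussian process. In particular, $\hat\xi_t^j$ is the orthogonal projection of $\xi_t^j$ on the closed linear span of $(\eta_s^j)_{s\le t}$.

Let $s\le t$. Each $e_t^j$ is uncorrelated with every $\eta_s^k$. Its covariance with $(W_s^{(N)},\oW_s^{(N)})$ does not depend on $j$. So the centered variable $e_t^i-e_t^{(N)}$ is uncorrelated with all these variables, and by joint Gaussianity it is independent of them. Thus $\E[e_t^i-e_t^{(N)}|\sH_t]=0$. By \eqref{voc}, $e^{(N)}=\xi^{(N)}-\hat\xi^{(N)}$ is $\sH$-adapted, and the first claim follows.

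Conditional independence also gives $\E|e_t^{(N)}|^2=\frac1N\E|e_t^1|^2\le\frac1N\E|\xi_t^1|^2$.
\end{proof}

\begin{theorem}\label{main}
Assume (H1)--(H3) and Condition (RC). There are constants $C$ and $N_0$ such that, for $N\ge N_0$ and $1\le i\le N$,
\[
\cJ_i(\bar u^i,\bar u^{-i})\le\cJ_i(u^i,\bar u^{-i})+\frac CN\qquad\text{for all }u^i\in L^2_\sH.
\]
In particular, this holds for every centralized strategy $u^i\in\sU_c^i$.
\end{theorem}
\begin{proof}
Write $u^i=\bar u^i+h$ with $h\in L^2_\sH$.

\textbf{Step 1: the limiting cost.} Since $\cT h$ is $\sH$-adapted, Lemma \ref{info} lets us replace $e^i$ by $e^{(N)}$ in \eqref{key}. Hence
\begin{equation}\label{step1}
J_i(\bar u^i+h)-J_i(\bar u^i)\ge\lambda\|h\|^2-\frac C{\sqrt N}\|h\|.
\end{equation}

\textbf{Step 2: the states of the finite game.} Define $\bar\cS$ like $\cS$, and $\zeta$ like $\xi^{(N)}$, with $A+\bar A$, $B+\bar B$, $D+\bar D$, $F+\bar F$ in place of $A,B,D,F$. Consider any controls $u^j=u^0+v^j$. Averaging \eqref{state}, and then subtracting the average, gives
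\begin{equation}\label{finite}
x^{(N)}=x^0+\zeta+\bar\cS v^{(N)},\qquad x^i-x^{(N)}=\xi^i-\xi^{(N)}+\cS(v^i-v^{(N)}).
\end{equation}
In our case $v^{(N)}=\bar v^{(N)}+h/N$. Put
\begin{align*}
\bar w&=(\bar X^i,\bar u^i,x^0,u^0),&\Lambda h&=(\cS h,h,0,0),\\
\Gamma h&=(\bar\cS h-\cS h,0,\bar\cS h,h),&\delta&=(\zeta-\xi^{(N)},0,\zeta,0)+\Gamma\bar v^{(N)}.
\end{align*}
Then \eqref{split} and \eqref{finite} read
\begin{equation}\label{quad}
(X^i,u^i,x^0,u^0)=\bar w+\Lambda h,\qquad
(x^i,u^i,x^{(N)},u^{(N)})=\bar w+\Lambda h+\delta+\tfrac1N\Gamma h.
\end{equation}
Give such quadruples the inner product $[\cdot,\cdot]$ obtained by adding to $(\cdot,\cdot)$ the $L^2(\Omega)$ products of the terminal values of the two state components. By \eqref{sde}, $\bar w$, $\Lambda$ and $\Gamma$ are bounded uniformly in $N$. The averaged noises have variance of order $1/N$, so \eqref{sde} also gives $\|\zeta\|_*+\|\xi^{(N)}\|_*\le C/\sqrt N$. Since $\bar v^{(N)}=-\cT^{-1}K(\xi^{(N)}-e^{(N)})$, Lemma \ref{info} now shows that $\delta$ has norm at most $C/\sqrt N$.

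\textbf{Step 3: the increments.} The costs $J_i$ and $\cJ_i$ are the values of one quadratic function $\frac12[\mathsf Mw,w]+[\ell,w]$ at the two points \eqref{quad}. Here $\mathsf M$ is self-adjoint, and $\mathsf M$ and $\ell$ are bounded uniformly in $N$ by (H2). Thus
\[
\mathcal E(h):=\cJ_i(\bar u^i+h,\bar u^{-i})-J_i(\bar u^i+h)
=\big[\mathsf M(\bar w+\Lambda h+\tfrac12\delta+\tfrac1{2N}\Gamma h)+\ell,\ \delta+\tfrac1N\Gamma h\big].
\]
Consequently,
\begin{align*}
\mathcal E(h)-\mathcal E(0)&=\big[\mathsf M(\Lambda h+\tfrac1{2N}\Gamma h),\ \delta+\tfrac1N\Gamma h\big]+\tfrac1N\big[\mathsf M(\bar w+\tfrac12\delta)+\ell,\ \Gamma h\big]\\
&\ge-\frac C{\sqrt N}\|h\|-\frac CN\|h\|^2.
\end{align*}
Adding \eqref{step1}, we obtain, for $N\ge2C/\lambda$,
\[
\cJ_i(u^i,\bar u^{-i})-\cJ_i(\bar u^i,\bar u^{-i})\ge\Big(\lambda-\frac CN\Big)\|h\|^2-\frac C{\sqrt N}\|h\|\ge-\frac{C^2}{2\lambda N}.\qedhere
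\]
\end{proof}

\section{Application}\label{sec:app}

A scalar game shows the limits of the statements above. Take $n=m=d=1$ and $B=\sigma=\check\sigma=Q=R=L_T=1$. Let all other data vanish, except possibly $G,\bar G,H,\tilde\sigma$. The assumptions hold with $P=0$ and $\Sigma=1$. Moreover,
\[
\Pi=K=\cR=1,\qquad x^0=u^0=0,\qquad\xi^i=W^i,\qquad\cJ_i=J_i.
\]

\textbf{(a) The order $1/N$ is attained.} Let $\bar G=1$ and $G=H=\tilde\sigma=0$. Then $\eta^j=0$, $\bar u^j=0$, $e^j=W^j$ and $\dot y^{j,0}=W^{(N)}$. Let agent $i$ use the $\sF^{y^0}$-adapted control $h=-\cT^{-1}W^{(N)}$, and put $z=\cS h$. We have $\dot y^j=W^{(N)}+z/N$, so
\[
h=\dot z=-W^{(N)}-z=-\dot y^j-(1-1/N)z.
\]
Hence $h$ is also $\sF^y$-adapted, and $h\in\sU_c^i$. By \eqref{key},
\[
J_i(h)-J_i(\bar u^i)=\tfrac12\|W^{(N)}\|^2-(W^{(N)},W^i)=-\frac{T^2}{4N}.
\]
This also shows that $J_i(\bar u^i)\le J_i(u^i)$ can fail for $u^i\in\sU_c^i$.

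\textbf{(b) The candidate may lie outside $\sU_c^i$.} Let $G=\tilde\sigma=1$, $\bar G=-1$ and $H=0$. Then $y^{j,0}=\int_0^\cdot(W^j-W^{(N)})\dd t+\oW^j$, so $\sF_T^{y^0}$ is independent of $W^{(N)}$. For $t>0$, the variables $W_t^i$ and $\eta_t^i$ are correlated, and therefore
\[
\E[\hat\xi_t^iW_t^{(N)}]=\tfrac1N\E|\hat\xi_t^i|^2>0.
\]
Thus $\hat\xi^i=-\cT\bar u^i$ is not $\sF^{y^0}$-adapted, and neither is $\bar u^i$. The requirement $\bar u^i\in\sU_c^i$ in Definition 5.1 of \cite{CNW} must therefore be relaxed, for instance to $\bar u^i\in L^2_\sH$.

\textbf{(c) The candidate may lie outside $\sU_d^i$.} Let $G=H=1$ and $\bar G=\tilde\sigma=0$. Then $\hat\xi^i=W^i$ and $\bar u^i=-\bar X^i$, so $\bar Y^i=0$ and $\sF^{\bar Y^i}=\sF^0$. But $\cT\bar u^i=-W^i$, so $\bar u^i$ is not $\sF^0$-adapted. By Theorem \ref{feedback}, the infimum in Problem (MFD) is not attained.

\section{Conclusion}

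Under (H1)--(H3) and Condition (RC), identity \eqref{key} solves the limiting problem and makes every deviation pay a quadratic price. In the finite game, the coupling and the additional information change the slope of the cost at the candidate by $O(1/\sqrt N)$. For large $N$, the gain from deviating is at most of the order of the square of this slope. As in \cite{CNW}, the solvability of \eqref{Sigma} remains an assumption.

\appendix
\section{Admissibility for non-degenerate observation noise}\label{app}

We show that \emph{$\bar u^i\in\sU_d^i$ if $\tilde\sigma\tilde\sigma^\top\gg0$}, so that Problem (MFD) is then solvable. The proofs above do not use this fact.

We recall the Kalman--Bucy theorem \cite[Theorem 10.3]{LS}. Let $V$ be a Brownian motion, and let $a_1,a_2,a_3$ be deterministic and square integrable, with $a_3a_3^\top\gg0$. Suppose that $\dd\mu=a_1\dd V$ and $\dd\eta=a_2\mu\dd t+a_3\dd V$, with $\mu_0=\eta_0=0$. Then the filter $\hat\mu$ of $\mu$ given $\eta$ satisfies
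\[
\dd\hat\mu=\kappa(\dd\eta-a_2\hat\mu\dd t),\qquad\kappa=(a_1a_3^\top+\gamma a_2^\top)(a_3a_3^\top)^{-1},
\]
where the error covariance $\gamma$ is deterministic and continuous. In particular, $\kappa$ and $\kappa a_3$ are square integrable.

By \eqref{voc}, this theorem applies conditionally on $W^0$, with $\mu=\Phi^{-1}\xi^i$, $\eta=\eta^i$ and $a_2=G\Phi$. The resulting gain $\kappa$ is $\sF^0$-adapted, and
\[
\dd\hat\xi^i=A\hat\xi^i\dd t+D\hat\xi^i\dd W^0+\Phi\kappa(\dd\eta^i-G\hat\xi^i\dd t).
\]
Put $\hat Z=\hat\xi^i+\cS\bar v^i$, so that $\bar v^i=-K\hat Z$. Put also $\widetilde Y=\eta^i+\int_0^\cdot(G\cS\bar v^i+H\bar v^i)\dd t$, which is $\sF^{\bar Y^i}$-adapted by \eqref{split}. Then
\[
\dd\hat Z=[A-BK-\Phi\kappa(G-HK)]\hat Z\dd t+(D-FK)\hat Z\dd W^0+\Phi\kappa\,\dd\widetilde Y.
\]
The fundamental matrix $\Psi$ of the homogeneous equation is $\sF^0$-adapted, and $\widetilde Y$ has zero covariation with $W^0$. Hence $\hat Z=\Psi\int_0^\cdot\Psi^{-1}\Phi\kappa\,\dd\widetilde Y$. This process is $\sF^{\bar Y^i}$-adapted, and so is $\bar u^i$.

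Finally, $|\hat\xi_t^i|\le\E[\sup_s|\xi_s^i|\,|\sG_t^i]$. Doob's inequality, \eqref{sde} and \eqref{u0} give $\|\bar u^i\|_*<\infty$.\qed

\end{document}
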